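# Adaptive Broadcast in Unreliable Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum broadcast tree problem deals with lossy wireless links by giving every node a parent in advance. A network that observes which transmissions succeed need not commit to a tree, since it can choose each sender after seeing who holds the message. We study the minimum expected cost of informing all $n$ nodes by such an adaptive policy. We assume that the loss distributions are known and can be evaluated efficiently, that different transmissions have independent outcomes, and that a central controller sees these outcomes. We prove the following.

1. An efficient randomized policy has expected cost at most $2\ln n+7$ times that of the best adaptive policy. Links may be asymmetric, nodes may have several power levels, and the receivers of one transmission may be correlated. A factor of $(1-\epsilon)\ln n$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
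2. In every topology, linear network coding reduces the cost of single-source broadcast by a factor of at most $2\ln n+7$. A factor of $\ln n$ is already gained on a star.
3. If only a given set of terminals must be informed, the problem is as hard to approximate as directed Steiner tree, even with unit costs and symmetric, independent links.

## 1 Introduction

One of the applications of Panigrahi's activation networks [20] is the *minimum broadcast tree* problem. A transmission by node $u$ reaches node $v$ with probability $p_{uv}=p_{vu}$, and a source $s$ must deliver a message to every node. One selects a tree rooted at $s$, and each internal node $u$ is charged the largest value of $1/p_{uv}$ among its children $v$. The results of [20] give an $O(\log n)$-approximation for this objective.

A tree has no use for a reception from anyone but the designated parent. This can be very wasteful: a node with many weak links may be almost sure to reach some neighbor, although it is unlikely to reach any particular one. We therefore keep the network and drop the tree.

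*How well can one approximate the cheapest broadcast when each transmission may depend on the outcomes of all earlier ones?*

This is a Markov decision problem whose states are the subsets of nodes. We study it in the following general form. There is a set $V$ of $n\ge2$ nodes, a source $s\in V$, and a finite set $A$ of *actions*. Action $a$ has a sender $t(a)\in V$, a cost $c_a>0$, and a random set of receivers $R_a\subseteq V$. Initially only $s$ is *informed*. A *policy* repeatedly selects an action whose sender is informed and pays its cost. An independent copy of $R_a$ is then drawn and observed, and its members become informed. We call each such use of an action a *transmission*.

The *basic model* is the one underlying broadcast trees. Every node $u$ has one action, of unit cost, which reaches each $v$ independently with probability $p_{uv}=p_{vu}$.

We consider two requirements, and assume throughout that they can be met.

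- **Minimum Adaptive Broadcast (MAB).** Inform every node at minimum expected cost.
- **Minimum Adaptive Multicast (MAM).** Inform a given set of terminals at minimum expected cost.

We write OPT for the optimal expected cost. Several special cases and relatives have been studied.

- **One destination.** MAM with a single terminal is opportunistic, or *anypath*, routing [1]. Variants of Dijkstra's algorithm solve it exactly [18, 17]. Routing separately to every node gives an $(n-1)$-approximation for MAB.
- **One sender.** If every action belongs to $s$, MAB is stochastic set cover with repetitions, for which Goemans and Vondrák [11] obtained logarithmic guarantees.
- **Reliable links.** If every $R_a$ is deterministic, MAB captures connected dominating set [13] and minimum power broadcast [2]. Both have $O(\log n)$-approximations.
- **Uncertain nodes.** Fukunaga [8] studied adaptive connected dominating sets when nodes have hidden, persistent states. His ratio is $O(\alpha\log(1/\delta))$, where $\alpha$ is the ratio for node-weighted polymatroid Steiner tree and $\delta$ is the smallest probability of a scenario. That model has no retransmissions.
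- **Coded transmission.** If a long stream of packets may be coded, the achievable rates are described by cut conditions, and the minimum cost per packet is the value of a linear program [4, 19]. These results do not provide a policy for a single message.

**Representation.** For $U\subseteq V$, let $q_a(U)=\Pr[R_a\cap U\ne\emptyset]$. We assume that this number is rational and can be computed in polynomial time. This holds for independent receivers and for explicitly listed distributions.

**Efficiency.** When links are very weak, every policy needs exponentially many transmissions. We therefore call a policy *efficient* if its preprocessing, and the selection of each transmission, take expected polynomial time. Feedback and coordination are free, both for our policy and for the optimal one.

### 1.1 Our Results

Our main result answers the question above up to a constant factor.

**Theorem 1.1.** *MAB has an efficient randomized policy of expected cost at most $(2\ln n+7)\,\mathrm{OPT}$.*

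We know of no earlier ratio sublinear in $n$ for general multihop instances, even in the basic model. We also prove the following.

- The ratio is optimal up to a factor of $2+o(1)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It cannot be attained with broadcast trees, since the best tree may cost $\Omega(n)\cdot\mathrm{OPT}$. Both facts follow from standard constructions.
- Sending packets one at a time with our policy costs at most $2\ln n+7$ times as much as any linear network code, even one that uses feedback. Earlier bounds on the gain from coding concern particular geometries or topologies [10, 7, 9]. Ours holds in every network of the model above.
- For any usage rates satisfying the cut conditions, some uncoded policy exceeds none of these rates, in expectation, by more than a factor of $2\ln n+7$. This is an approximate, fractional analogue of Edmonds' branching theorem [6] for lossy wireless networks.
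- In activation networks, the spanning and Steiner problems both have approximability $\Theta(\log n)$ [20]. Adaptivity separates them. Even in the basic model, MAM has no $\log^{2-\epsilon}n$-approximation unless NP has randomized quasi-polynomial algorithms.

### 1.2 Our Techniques

**The obstacle.** The star and spider algorithms for reliable networks [16, 2, 20] build components all over the graph and connect them to the source later. Each decision depends on the components formed so far. An adaptive policy cannot work in this order. A node cannot transmit before it is informed, so the components far from the source are unknown at the time when the policy must decide how to reach them.

**The MAB problem.** We measure progress by distances. Let $L$ be the value of the cut relaxation of MAB. The distance from the informed set to a node is the expected cost of reaching that node by anypath routing. We maintain the following invariant.

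*Before round $j$, every node is at expected distance at most $L/j$ from the informed set.*

In round $j$, we draw one action according to its share of the fractional cost. We route the message to its sender, and then repeat the action a geometric number of times, spending $L/j$ in expectation. The invariant pays for the route, so the round costs at most $2L/j$. After about $n$ rounds, all remaining nodes can be reached separately at a total expected cost of at most $L$.

Connecting a random sample and then augmenting it is a familiar plan [14], and so is the harmonic sum in the analysis of online Steiner tree. Those analyses use symmetric, deterministic distances. Our distances are directed even in the basic model, and our main task is to prove the invariant. We fix a destination and represent each action by a random interval of distances to it. The cut constraints say that these intervals form a fractional cover. The geometric repetitions let us reduce the invariant to an inequality about interval covers (Lemma 3.4).

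**The MAM problem.** The invariant is needed at every possible sender, which is where we use the requirement that all nodes be informed. For the hardness of MAM, we show that a bundle of weak symmetric links acts as a directed arc.

### 1.3 Roadmap

Section 2 contains the lower bounds for MAB. Sections 3.1 and 3.2 describe the relaxation and the anypath distances. Section 3.3 proves Theorem 1.1, and Section 3.4 derives its consequences for coding and usage rates. Section 4 treats MAM.

## 2 Hardness of Approximation

We use the theorem of Dinur and Steurer [5] that, for every fixed $\epsilon>0$, it is NP-hard to approximate set cover within $(1-\epsilon)\ln N$ on instances of size $N$. The reduction is the usual one for connected dominating set.

**Theorem 2.1.** *Fix $0<\epsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy approximates MAB within $(1-\epsilon)\ln n$, even in the basic model with all $p_{uv}\in\{0,1\}$.*

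*Proof.* Take a set cover instance with optimum $\tau$. We may assume $\tau\ge4/\epsilon$, since smaller covers can be found by enumeration. Create a source, a node for each set, and a node for each element. Use links of probability one to join the source to every set, and every set to its elements. Then $\mathrm{OPT}\le\tau+1\le(1+\epsilon/4)\tau$. In any completed broadcast, the sets that transmit form a cover.

Simulate a policy with the stated ratio. By Markov's inequality, with probability bounded below by a positive constant it finishes at cost at most
$$(1+\epsilon/4)^2(1-\epsilon)\,\tau\ln n\le(1-\epsilon/2)\,\tau\ln n .$$
Repeated simulations, each stopped after polynomially many steps, therefore find a cover of at most this size with high probability. Since $n\le N+1$, the theorem follows from [5]. ∎

The next example is a broadcast version of the one that motivates opportunistic routing [1].

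**Theorem 2.2.** *For every $n\ge3$, the basic model has an instance with $\mathrm{OPT}<4$ in which every broadcast tree costs at least $n-2$.*

*Proof.* Take the source, a node $z$, and $m=n-2$ relays. Join every relay to $s$ with probability $1/m$ and to $z$ with probability one. In any tree, $s$ has a relay as a child and is charged $m$.

An adaptive policy lets $s$ transmit until some relay hears it. This takes at most $1/(1-1/e)<2$ transmissions in expectation. That relay then informs $z$, and $z$ informs all the relays. ∎

## 3 Global Connectivity: Adaptive Broadcast

### 3.1 The Cut Relaxation

Consider the following linear program, which is the cut form of the program for coded multicast [4, 19] with every node as a destination:
$$
\begin{aligned}
\text{minimize}\quad&\sum_{a\in A}c_ax_a\\
\text{subject to}\quad&\sum_{a:\,t(a)\notin U}x_a\,q_a(U)\ge1&&\text{for all }\emptyset\ne U\subseteq V\setminus\{s\},\\
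&x\ge0 .
\end{aligned}
\tag{LP}
$$
Let $L>0$ be its value.

**Lemma 3.1.** *We have $L\le\mathrm{OPT}$, and (LP) can be solved in polynomial time.*

*Proof.* Take a broadcast policy of finite expected cost, and let $x_a$ be the expected number of uses of $a$. Say that a transmission *enters* $U$ if its sender is outside $U$ and one of its receivers is inside. Each action is selected before its receivers are drawn. Hence the expected number of transmissions entering $U$ is the left side of the constraint for $U$. Every completed broadcast enters $U$ at least once, so $x$ is feasible.

For a fixed sender $t$ and a fixed set $R$, the indicator of entering $U$ is
$$\mathbf 1[(R\cup\{t\})\cap U\ne\emptyset]-\mathbf 1[t\in U],$$
which is submodular in $U$. The left side of the constraint is thus submodular for every $x\ge0$. For each $v\neq s$, we can minimize it over the sets $U$ with $v\in U\subseteq V\setminus\{s\}$ in polynomial time. This is a separation oracle, so the ellipsoid method solves (LP) [12]. ∎

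### 3.2 Routes to a Single Node

We need the shortest anypath algorithm of [18, 17], together with a dual inequality. We include a proof in our notation.

**Lemma 3.2.** *For each $v\in V$, one can compute in polynomial time a function $d_v:V\to[0,\infty]$ with $d_v(v)=0$ and the following properties, where $B_v(\rho)=\{w:d_v(w)\le\rho\}$.*

1. *If $u$ is informed and $d_v(u)<\infty$, an efficient policy informs $v$ at expected cost at most $d_v(u)$.*
2. *Every action $a$ satisfies $\displaystyle\int_0^{d_v(t(a))}q_a(B_v(\rho))\,d\rho\le c_a$.*

*Proof.* Grow a set $B$ in continuous time, starting with $B=\{v\}$ at time zero. While its sender is outside $B$, action $a$ accumulates charge at rate $q_a(B)$. When this charge reaches $c_a$, add $u=t(a)$ to $B$, set $d_v(u)$ to the current time, and designate $a$ as the action of $u$. Simultaneous events are processed together. Nodes that are never added have $d_v(u)=\infty$.

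The rates change at most $n-1$ times, so this process can be simulated in polynomial time. No charge exceeds the cost of its action, which is property 2.

We prove property 1 by induction on $d_v(u)$. Let $u\ne v$ have designated action $a$, and put $Z=\min_{w\in R_a}d_v(w)$, with $Z=\infty$ if $R_a$ is empty. Writing $q=\Pr[Z<d_v(u)]$, we have
$$
c_a=\int_0^{d_v(u)}\Pr[Z\le\rho]\,d\rho
=q\,\bigl(d_v(u)-\mathbb E[Z\mid Z<d_v(u)]\bigr).
$$
Here $q>0$ because $c_a>0$. Let $u$ repeat $a$ until $Z<d_v(u)$, and then continue from a receiver attaining $Z$. By induction, the expected cost is at most $c_a/q+\mathbb E[Z\mid Z<d_v(u)]=d_v(u)$. ∎

For $S\subseteq V$, write $d_v(S)=\min_{u\in S}d_v(u)$. To *route to $v$* means to run the policy of Lemma 3.2 from an informed node minimizing $d_v$.

**Lemma 3.3.** *For every $v$, we have $d_v(s)\le L$.*

*Proof.* Let $x$ be optimal for (LP). For $0\le\rho<d_v(s)$, the set $B_v(\rho)$ contains $v$ but not $s$. Its constraint reads
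$$\sum_{a:\,d_v(t(a))>\rho}x_a\,q_a(B_v(\rho))\ge1.\tag{1}$$
Integrate over $0\le\rho<d_v(s)$ and apply property 2. ∎

### 3.3 The Broadcast Policy

Compute an optimal solution $x$ of (LP), and scale the costs so that $L=\sum_ac_ax_a=1$.

**Definition 3.1.** *A round with parameter $j$ consists of three steps, using fresh randomness.*

1. *Draw one action, choosing $a$ with probability $c_ax_a$.*
2. *Route to $t(a)$.*
3. *Use $a$ exactly $N$ times, where $\Pr[N\ge i]=(1+jc_a)^{-i}$ for $i=0,1,2,\dots$*

We call step 3 the *batch* of the round. It can be implemented by tossing a coin before each transmission. Since $\mathbb E[N]=1/(jc_a)$, its expected cost is $1/j$, whichever action was drawn.

The policy has three phases.

- Run two warm-up rounds, both with parameter 1.
- Run main rounds with parameters $j=1,2,\dots,n-1$.
- Route to each node that is still uninformed.

The policy is efficient and informs every node with probability one. For the analysis, we let it finish all rounds even if every node is informed earlier. For $1\le j\le n$, let $S_j$ be the informed set after the warm-up and the first $j-1$ main rounds.

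Our bound on $d_v(S_j)$ rests on the following inequality. For a half-open interval $I$, let $I^-$ be its left endpoint and $|I|$ its length.

**Lemma 3.4.** *Let finitely many nonempty intervals $I=[\alpha,\beta)\subseteq[0,D)$ have weights $w_I\ge0$. Suppose that every point of $[0,D)$ lies in intervals of total weight at least one. Then, for every $\lambda>0$,*
$$
\int_0^D\exp\Bigl(-\sum_{I:\,I^-\le\rho}w_I\ln(1+\lambda|I|)\Bigr)\,d\rho\le\frac1\lambda .
$$

*Proof.* The left side is a convex function of $w$, and it is nonincreasing in each coordinate. Replacing every $w_I$ by $\min(w_I,1)$ preserves the covering condition, so we may assume $w_I\le1$.

The endpoints divide $[0,D)$ into finitely many segments, each of which gives one covering constraint. Every column of this constraint matrix has consecutive ones, so the matrix is totally unimodular. The polytope of covers with $0\le w\le1$ therefore has integral vertices. By convexity, it suffices to consider $w_I\in\{0,1\}$.

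Put $\rho_0=0$. While $\rho_{i-1}<D$, choose an interval $I_i$ of weight one containing $\rho_{i-1}$, and let $\rho_i$ be its right endpoint. This produces distinct intervals $I_1,\dots,I_m$ with $\rho_m=D$. Set
$$\delta_i=\rho_i-\rho_{i-1}\le|I_i|,\qquad P_i=\prod_{h\le i}(1+\lambda\delta_h),\qquad P_0=1.$$
For $\rho\in[\rho_{i-1},\rho_i)$, all of $I_1,\dots,I_i$ start at or before $\rho$, so the integrand is at most $1/P_i$. The integral is thus at most
$$
\sum_{i=1}^m\frac{\delta_i}{P_i}
=\frac1\lambda\sum_{i=1}^m\Bigl(\frac1{P_{i-1}}-\frac1{P_i}\Bigr)\le\frac1\lambda .\qquad∎
$$

We now construct the intervals. Fix a destination $v$, and abbreviate $d=d_v$, $B(\rho)=B_v(\rho)$ and $D=d(s)$. By Lemma 3.3, $D\le1$. For each action $a$, define
$$
\beta_a=\min\{d(t(a)),D\},\qquad
\alpha_a=\min\Bigl\{\beta_a,\ \min_{w\in R_a}d(w)\Bigr\}.
$$
Let $I_a=[\alpha_a,\beta_a)$ and $\ell_a=\beta_a-\alpha_a\in[0,1]$. The random, possibly empty, interval $I_a$ records how far one use of $a$ advances the message toward $v$.

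For $0\le\rho<D$, the probability that $\rho\in I_a$ equals $q_a(B(\rho))$ if $t(a)\notin B(\rho)$, and equals zero otherwise. Consequently, inequality (1) and property 2 of Lemma 3.2 give
$$
\sum_ax_a\Pr[\rho\in I_a]\ge1\quad\text{for }0\le\rho<D,\tag{2}
$$
$$
\mathbb E[\ell_a]\le c_a\quad\text{for every }a.\tag{3}
$$

Say that a round *hits* $B(\rho)$ if this set contains the sender of the drawn action or a receiver of the batch. We ignore the other nodes informed in step 2. Whether a round hits $B(\rho)$ then depends only on its own draws, so these events are independent for different rounds.

Let $\varphi_j(\ell)=\ell/(1+j\ell)$. This function is increasing and concave on $[0,\infty)$.

**Lemma 3.5.** *For $0\le\rho<D$, a round with parameter $j$ hits $B(\rho)$ with probability at least*
$$\sum_ax_a\,\mathbb E\bigl[\mathbf 1[\alpha_a\le\rho]\,\varphi_j(\ell_a)\bigr].$$

*Proof.* Let $h_a$ be the probability of a hit given that $a$ is drawn. It suffices to show that
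$$c_ah_a\ge\mathbb E\bigl[\mathbf 1[\alpha_a\le\rho]\,\varphi_j(\ell_a)\bigr].$$
If $t(a)\in B(\rho)$, then $h_a=1$, and this follows from $\varphi_j(\ell)\le\ell$ and (3).

Otherwise $\beta_a>\rho$, so $\Pr[\alpha_a\le\rho]=q$, where $q=q_a(B(\rho))$. We may assume $q>0$. With $\gamma=1/(1+jc_a)$, we have $\Pr[N=i]=(1-\gamma)\gamma^i$. Hence
$$
h_a=1-\mathbb E[(1-q)^N]=1-\frac{1-\gamma}{1-\gamma(1-q)}=\frac q{q+jc_a}.
$$
By (3), $\mathbb E[\ell_a\mid\alpha_a\le\rho]\le c_a/q$. Jensen's inequality now gives
$$
\mathbb E\bigl[\mathbf 1[\alpha_a\le\rho]\,\varphi_j(\ell_a)\bigr]
\le q\,\varphi_j(c_a/q)=\frac{c_aq}{q+jc_a}=c_ah_a.\qquad∎
$$

Combining the last two lemmas proves the invariant.

**Theorem 3.1.** *For every $v\in V$ and $1\le j\le n$, we have $\mathbb E[d_v(S_j)]\le1/j$.*

*Proof.* For $0\le\ell\le1$, we have $2\varphi_1(\ell)\ge\ell\ge\ln(1+\ell)$. Also,
$$\varphi_i(\ell)\ge\ln(1+\varphi_i(\ell))=\ln\frac{1+(i+1)\ell}{1+i\ell}.$$
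Summing these inequalities yields
$$2\varphi_1(\ell)+\sum_{i=1}^{j-1}\varphi_i(\ell)\ge\ln(1+j\ell).\tag{4}$$

Fix $0\le\rho<D$. If $d(S_j)>\rho$, then none of the rounds defining $S_j$ has hit $B(\rho)$. By independence, Lemma 3.5 and (4),
$$
\Pr[d(S_j)>\rho]\le\exp\Bigl(-\sum_ax_a\,\mathbb E\bigl[\mathbf 1[\alpha_a\le\rho]\ln(1+j\ell_a)\bigr]\Bigr).\tag{5}
$$

Give each nonempty interval $I$ the weight $w_I=\sum_ax_a\Pr[I_a=I]$. Only finitely many intervals receive positive weight, and by (2) they satisfy the hypothesis of Lemma 3.4. Empty intervals contribute nothing to (5), so its right side is exactly the integrand of that lemma with $\lambda=j$. Finally, $s\in S_j$ implies $d(S_j)\le D$. Therefore
$$\mathbb E[d(S_j)]=\int_0^D\Pr[d(S_j)>\rho]\,d\rho\le\frac1j.\qquad∎$$

We can now bound the cost. Let $H_m=\sum_{i=1}^m1/i$.

**Theorem 3.2.** *The policy has expected cost at most $(2H_{n-1}+5)L<(2\ln n+7)L$.*

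*Proof.* We keep the normalization $L=1$. Each warm-up round spends at most 1 in expectation on its route, by Lemma 3.3, and 1 on its batch. The warm-up therefore costs at most 4.

The action drawn in main round $j$ is independent of $S_j$. By Theorem 3.1, the expected cost of the route in that round is at most
$$\sum_ac_ax_a\,\mathbb E[d_{t(a)}(S_j)]\le\frac1j.$$
The batch costs another $1/j$, so the main rounds cost at most $2H_{n-1}$ in total.

The last phase costs at most $\sum_{v\ne s}\mathbb E[d_v(S_n)]<1$. The second inequality in the statement follows from $H_{n-1}<1+\ln n$. ∎

Together with Lemma 3.1, this proves Theorem 1.1.

### 3.4 Coding and Usage Rates

Suppose that $s$ has $k$ packets, identified with a basis of $\mathbb F^k$ for a finite field $\mathbb F$. In a *linear coding policy*, every node holds a subspace. Initially $s$ holds $\mathbb F^k$ and all other nodes hold $\{0\}$. A use of action $a$ sends one vector from the subspace of $t(a)$, and each receiver adds it to its own subspace. The policy sees all outcomes, and it finishes when every node holds $\mathbb F^k$.

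**Theorem 3.3.** *For every network and every $k$, broadcasting the packets separately with the policy of Section 3.3 has expected cost at most $2\ln n+7$ times that of any linear coding policy.*

*Proof.* Fix a nonempty $U\subseteq V\setminus\{s\}$, and consider the sum of the subspaces held in $U$. Its dimension increases only when a transmission enters $U$, and then by at most one. Thus at least $k$ transmissions enter $U$.

If $y_a$ is the expected number of uses of $a$, the argument of Lemma 3.1 shows that $y/k$ is feasible for (LP). The coding policy therefore costs at least $kL$, and Theorem 3.2 completes the proof. ∎

The logarithm is necessary, as the well-known example of a star shows (see [9]). Join $s$ to $n-1$ leaves by independent links of probability $p$. Without coding, each packet costs the expected maximum of $n-1$ geometric variables, which is at least $H_{n-1}/(-\ln(1-p))$. Over a large field, the source can always send a vector that is new to every unfinished leaf, so the coded cost per packet tends to $1/p$ as $k\to\infty$. For small $p$, the ratio approaches $H_{n-1}>\ln n$.

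A standard separation argument, as in [3], turns our bound on total cost into a simultaneous bound for all actions. It applies, for instance, when every node has its own energy budget.

**Theorem 3.4.** *For every feasible solution $x$ of (LP), there exists a randomized broadcast policy that uses each action $a$ at most $(2\ln n+7)x_a$ times in expectation.*

*Proof.* Delete the actions with $x_a=0$. Put $\kappa=2H_{n-1}+5$ and $\kappa'=2\ln n+7$. Let $P$ be the set of vectors that dominate the expected usage vector of some broadcast policy. It is closed upward, and it is convex because policies can be mixed.

Suppose that $\kappa'x\notin P$. Then some nonzero $c\ge0$ satisfies $c\cdot y\ge\kappa'\,c\cdot x>0$ for all $y\in P$. Apply Theorem 3.2 with the positive costs $c+\delta\mathbf 1$. It gives a vector $y\in P$ with
$$c\cdot y\le\kappa\,(c+\delta\mathbf 1)\cdot x.$$
Since $\kappa<\kappa'$, this is a contradiction for small $\delta>0$. ∎

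## 4 Steiner Connectivity: Adaptive Multicast

We reduce the following problem to MAM.

**Directed Steiner Tree (DST).** Given a loopless digraph with $M$ arcs, a root $s$, and a nonempty set of terminals other than $s$, find the fewest arcs that contain a path from $s$ to every terminal.

The weighted version reduces to this one with a loss of a factor of two. In a digraph on $N$ vertices, guess the largest cost $w$ in an optimal solution and discard all costlier arcs. Then round the remaining costs up to positive multiples of $w/N$, and subdivide the arcs accordingly. Halperin and Krauthgamer [15] proved that, for every fixed $\epsilon>0$, the weighted version has no $\log^{2-\epsilon}N$-approximation unless NP has randomized quasi-polynomial algorithms.

Given a DST instance without isolated vertices, put $\eta=1/(12M^2)$ and $K=12M^3$. Keep its vertices, root and terminals. Replace each arc $(u,v)$ by $K$ new *relays*, each joined to $u$ with probability $\eta$ and to $v$ with probability one. There are no other links. The result is a MAM instance in the basic model with $n=O(M^4)$ nodes.

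**Theorem 4.1.** *An efficient policy of ratio $\alpha$ on this instance yields a randomized polynomial-time $6\alpha$-approximation for the DST instance. Consequently, for every fixed $\epsilon>0$, MAM in the basic model has no efficient policy of ratio $\log^{2-\epsilon}n$ unless NP has randomized quasi-polynomial algorithms.*

*Proof.* Let $\tau$ be the DST optimum. We first show that $\mathrm{OPT}\le3\tau$. Process an optimal arborescence from its root. At an internal vertex $u$, transmit until each outgoing arc of the arborescence has an informed relay. A single transmission achieves this with probability at least
$$1-M(1-\eta)^K\ge1-Me^{-M}\ge\tfrac12.$$
Then let one informed relay of each such arc transmit. There are at most $\tau$ internal vertices and exactly $\tau$ arcs, which gives the bound.

Now take a policy of ratio $\alpha$. We may assume $\alpha\le M$, since the set of all arcs is an $M$-approximation. The policy makes at most $3\alpha\tau\le3M^2$ transmissions in expectation.

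Call a transmission *backward* if it is made by a relay of an arc $(u,v)$ and reaches $u$. Given the past, each transmission is backward with probability at most $\eta$. So the probability that any backward transmission occurs is at most $3M^2\eta=1/4$. By Markov's inequality, with probability at least $1/4$ the policy finishes within $6\alpha\tau$ transmissions, none of which is backward.

In such a run, let $F$ be the set of arcs with a relay that transmitted. Then $|F|\le6\alpha\tau$. We claim that every informed original vertex is reachable from $s$ in $F$. An original vertex $v\ne s$ is first informed by a relay. As no transmission is backward, this relay belongs to an arc $(u,v)\in F$. Its only neighbors are $u$ and $v$, so it was itself informed by $u$. Hence $u$ was informed before $v$, and the claim follows by induction on time.

Thus $F$ is a DST solution. Repeating the simulation, stopping each run after $6M^2$ transmissions, and returning the smallest feasible $F$ gives the required algorithm. Since $n$ is polynomial in the size of the DST instance, the hardness statement follows from [15]. ∎

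## 5 Future Work

We have not determined the leading constant for MAB, which lies between 1 and 2. Our analysis pays $\ln n$ for routes and $\ln n$ for batches, and gives no credit for nodes that overhear a route. Using these receptions might close the gap. It would also be useful to replace $\log n$ by $\log\Delta$ when each action has at most $\Delta$ possible receivers.

For MAM we have shown only a lower bound. Does it admit approximations comparable to those for directed Steiner tree, or does randomness make it strictly harder? Finally, our proofs rely on independence between transmissions, and links whose failures persist over time would require a different relaxation.

## References

[1] S. Biswas and R. Morris. ExOR: opportunistic multi-hop routing for wireless networks. In *SIGCOMM*, 2005.

[2] G. Calinescu, S. Kapoor, A. Olshevsky, and A. Zelikovsky. Network lifetime and power assignment in ad hoc wireless networks. In *ESA*, 2003.

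[3] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3), 2002.

[4] A. Dana, R. Gowaikar, R. Palanki, B. Hassibi, and M. Effros. Capacity of wireless erasure networks. *IEEE Trans. Inform. Theory*, 52(3), 2006.

[5] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[6] J. Edmonds. Edge-disjoint branchings. In *Combinatorial Algorithms*, 1973.

[7] C. Fragouli, J. Widmer, and J.-Y. Le Boudec. Efficient broadcasting using network coding. *IEEE/ACM Trans. Netw.*, 16(2), 2008.

[8] T. Fukunaga. Adaptive algorithm for finding connected dominating sets in uncertain graphs. arXiv:1912.12665.

[9] M. Ghaderi, D. Towsley, and J. Kurose. Reliability gain of network coding in lossy wireless networks. In *INFOCOM*, 2008.

[10] A. Goel and S. Khanna. On the network coding advantage for wireless multicast in Euclidean space. In *IPSN*, 2008.

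[11] M. Goemans and J. Vondrák. Stochastic covering and adaptivity. In *LATIN*, 2006.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] S. Guha and S. Khuller. Approximation algorithms for connected dominating sets. *Algorithmica*, 20(4), 1998.

[14] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost sharing: simpler and better approximation algorithms for network design. *J. ACM*, 54(3), 2007.

[15] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[16] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 19(1), 1995.

[17] R. Laufer, H. Dubois-Ferrière, and L. Kleinrock. Polynomial-time algorithms for multirate anypath routing in wireless multihop networks. arXiv:1010.6166.

[18] C. Lott and D. Teneketzis. Stochastic routing in ad-hoc networks. *IEEE Trans. Automat. Control*, 51(1), 2006.

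[19] D. S. Lun, N. Ratnakar, M. Médard, R. Koetter, D. R. Karger, T. Ho, E. Ahmed, and F. Zhao. Minimum-cost multicast over coded packet networks. *IEEE Trans. Inform. Theory*, 52(6), 2006.

[20] D. Panigrahi. Survivable network design problems in wireless networks. In *SODA*, pages 1014–1027, 2011.
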